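# Feasible Stopping for Average Reward Reinforcement Learning: A Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An average reward reinforcement learning (RL) algorithm is called feasible if it does not take the mixing time $t_{\rm mix}$ as input. For estimating the bias function, and for collecting data before the reward is known, existing mixing-time guarantees still need $t_{\rm mix}$ to decide when enough samples have been drawn. We study the cost of removing this dependence. In the synchronous setting, we give stopping rules that use no problem parameter and (i) estimate the bias function to accuracy $\epsilon$ with $\widetilde O(SAt_{\rm mix}^3/\epsilon^2)$ samples, and (ii) collect $\widetilde O(SAt_{\rm mix}/\epsilon^2)$ samples that yield an $\epsilon$-optimal policy for a reward revealed later. Both rates are optimal up to logarithms even when $t_{\rm mix}$ is known. We then show that (iii) no polynomial-time algorithm can do the same, unless NP has randomized quasi-polynomial algorithms. On problems with $t_{\rm mix}\le3$, it needs more than $\exp((\log SA)^\alpha)$ samples per state-action pair, for every $\alpha<1$. If the bound $t_{\rm mix}\le 3$ is supplied, polylogarithmically many suffice in polynomial time. Not knowing the mixing time is thus almost free statistically, yet it creates a statistical–computational gap in tabular RL.

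## 1 Introduction

The difficulty of **average-reward** RL is commonly measured by the mixing time $t_{\rm mix}$ of the Markov decision process (MDP). Many algorithms take this quantity as input, although the learner does not know it. Jin et al. (2024) called such algorithms *infeasible*. They proposed a Q-learning method with a growing horizon, which learns a near-optimal policy, the optimal average reward and the bias function without $t_{\rm mix}$. Later work has greatly improved the rates.

The mixing time can, however, enter an algorithm in two places: in its updates and in its **stopping rule**. An error bound such as $t_{\rm mix}/T^{1/8}$ does not tell a user who lacks $t_{\rm mix}$ when the output is $\epsilon$-accurate. For the first two tasks this is not an obstacle, because a small Bellman residual certifies both the greedy policy and the average reward. For the **bias function**, the residual must be multiplied by a condition number that is not observed. The same obstacle arises in **reward-agnostic** learning, where sampling ends before the reward, and hence any residual, is available.

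One might hope to read $t_{\rm mix}$ off the empirical MDP. But at the optimal sample size, the empirical version of a rapidly mixing MDP can have infinite mixing time (Remark 2.3). This leaves the following question.

> *Can an algorithm that is not told the mixing time stop as early as one that is?*

We show that the answer depends on computation. With unlimited computation it is yes, up to logarithms. In polynomial time it is no, under a standard worst-case complexity assumption.

### 1.1 Related Work

**Average-reward RL with known parameters.** Learning an $\epsilon$-optimal policy takes $\widetilde\Theta(SAt_{\rm mix}/\epsilon^2)$ samples (Jin and Sidford, 2021; Wang et al., 2024). The mixing time can be replaced by a bound on the span of the bias (Zurek and Chen, 2024, 2026a). These methods sample without looking at the reward, so they are reward-agnostic in the sense of Zhang et al. (2020) once $t_{\rm mix}$ is given.

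**Feasible average-reward RL.** Jin et al. (2024) and Jiao et al. (2026) remove the parameter from the updates. For a known reward, Zurek and Chen (2025, 2026b) and Lee et al. (2025) also remove it from the stopping rule for policy learning. Tuynman et al. (2024) show that the bias span cannot be estimated. They estimate the diameter instead, which can be infinite when $t_{\rm mix}$ is constant. Zamir et al. (2026) prove a price of adaptivity in the lower-order terms of online regret.

**Estimating the bias function.** Jin et al. (2024) state a bound $\widetilde O(SAB/\epsilon^9)$ with an MDP-dependent constant $B$. The closest work to ours is Zurek and Chen (2026b). They show that the error in the bias is at most $4t_{\rm mix}$ times the Bellman residual, a property they call Bellman sharpness, and they reach the rate $\widetilde O(SAt_{\rm mix}^3/\epsilon^2)$. The rate is therefore not new. Our question is whether the accuracy can be certified from the data at that rate.

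**Computational hardness.** Checking the unichain condition is NP-hard (Tsitsiklis, 2007). This does not settle our question, since a stopping rule need not verify that condition. Statistical–computational gaps are known in RL with linear function approximation (Kane et al., 2022). We know of no earlier gap for these tabular tasks.

### 1.2 Our Contributions

First, we give parameter-free stopping rules that attain the optimal rates for bias estimation and for reward-agnostic policy learning (Theorems 3.1 and 3.2).

Second, we prove the structural fact behind both rules: with $\widetilde O(t_{\rm mix})$ samples per pair, the empirical Bellman equation is well conditioned, even when the empirical MDP does not mix (Proposition 4.2). The proof repeatedly halves the number of state-action pairs on which a candidate solution can overfit the data.

Finally, we show that no efficient algorithm matches these rules (Theorem 5.1). For $t_{\rm mix}\le3$ and constant accuracy, the number of samples per pair for either task is as follows.

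| | Unlimited computation | Polynomial time |
|---|---|---|
| $t_{\rm mix}$ given | $\mathrm{polylog}(SA)$ | $\mathrm{polylog}(SA)$ |
| $t_{\rm mix}$ not given (this paper) | $\mathrm{polylog}(SA)$ | more than $\exp((\log SA)^\alpha)$, for every $\alpha<1$ |

The last entry assumes that NP has no randomized quasi-polynomial algorithms.

## 2 Problem Setup

An MDP has $S$ states, $A$ actions, an unknown kernel $P$ and a reward $r:\mathcal S\times\mathcal A\to[0,1]$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $\mathrm{sp}(v)=\max v-\min v$. We assume throughout that the mixing time (Definition 2.2) is finite. Each stationary policy $\pi$ then has a constant average reward $J^\pi$. The optimal value $J^*$ and the bias function $q^*$ satisfy

$$J^*+q^*=r+Pv^*,\qquad v^*(s)=\max_a q^*(s,a), \tag{1}$$

and $q^*$ is unique up to an additive constant (Puterman, 2014).

**Learning objective.** Given $\epsilon\in(0,1]$, we consider two tasks.

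1. *Bias estimation.* The reward is known, and the learner must output $\hat q$ with $\mathrm{sp}(\hat q-q^*)\le\epsilon$.
2. *Reward-agnostic policy learning.* The reward is fixed in advance but is revealed only after sampling stops. The learner must then output a stationary policy $\hat\pi$ with $J^*-J^{\hat\pi}\le\epsilon$.

### 2.1 Sampling Scheme: Synchronous Rounds with a Stopping Rule

As in Jin et al. (2024), one *round* supplies an independent next state for every state-action pair. Thus $n$ rounds use $SAn$ samples. We denote their empirical kernel by $\hat P$. The learner decides when to stop.

**Definition 2.1.** An algorithm is *$(\epsilon,\delta)$-correct* if, on every MDP with finite mixing time, the probability that it stops and fails its task is at most $\delta$.

### 2.2 Mixing time

**Definition 2.2.** The mixing time $t_{\rm mix}$ is the least $t\ge1$ such that $d_{\rm TV}(P_\pi^t(s,\cdot),\nu^\pi)\le1/4$ for all states $s$ and all stationary, possibly randomized, policies $\pi$. Here $P_\pi$ is the transition matrix of $\pi$ and $\nu^\pi$ is its stationary distribution.

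**Remark 2.3.** Mixing does not survive sampling. Let each of two states $x,y$ stay put with probability $1/2$, and otherwise move uniformly to one of the other $S-2$ states. At those states, the action chooses between $x$ and $y$. Then $t_{\rm mix}=O(1)$. After $o(\sqrt S)$ rounds, the observed successors of $x$ and $y$ are disjoint with high probability. Sending each back to its source gives a policy with two closed classes under $\hat P$.

## 3 Algorithm: Stopping by Empirical Certificates

### 3.1 Recap: Discounted Subproblems

Fix an integer horizon $h\ge4$ and put $\gamma=1-1/h$. For a kernel $K$, a reward $g:\mathcal S\times\mathcal A\to\mathbb R$ and $f\in\mathbb R^{\mathcal S}$, let $\Phi_{K,g}(f)$ be the unique solution $u$ of

$$u(s)=(1-\gamma)f(s)+\gamma\max_a\big[g(s,a)+(Ku)(s,a)\big]. \tag{2}$$

This is the optimal value of a discounted MDP, and it is the usual proximal map of the Bellman operator (Bertsekas, 2018). If $J+v=\max_a[g+Kv]$, then $\Phi_{K,g-J}(v)=v$.

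Our logarithmic factors are expressed through

$$\ell=\lfloor\log_2SA\rfloor+2,\qquad m=\lceil\log_2 8\ell\rceil,\qquad L=\ell m.$$

The letters $C,C_0,C_1$ denote sufficiently large absolute constants.

### 3.2 Two Stopping Rules

Let $\theta_n=\log(8nSA/\delta)/(n-1)$, and let $\mathrm{Var}_K(v)=K(v^2)-(Kv)^2$. After $n$ rounds, define $\mathcal C_n$ as the set of all $q$ for which some $J\in[0,1]$ satisfies, entrywise and with $v=\max_aq$,

$$\big|J+q-r-\hat Pv\big|\le2\sqrt{\theta_n\mathrm{Var}_{\hat P}(v)}+3\theta_n\,\mathrm{sp}(v). \tag{3}$$

These are the candidates for (1) that the data do not reject.

**Algorithm 1 (Bias estimation).** For $n=2,4,8,\dots$:

1. Extend the data to $n$ rounds.
2. If $\mathcal C_n$ is nonempty and $\mathrm{sp}(q-q')\le\epsilon$ for all $q,q'\in\mathcal C_n$, stop and return any element of $\mathcal C_n$.

When the reward is unknown, we test the empirical kernel itself:

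$$\mathrm{sp}\big(\Phi_{\hat P,0}(f)-f\big)\ge\frac{\mathrm{sp}(f)}{2L}\quad\text{for all }f\in\mathbb R^{\mathcal S}. \tag{4}$$

**Algorithm 2 (Reward-agnostic learning).**

1. For $h=4,8,16,\dots$, extend the data to $n_h=\lceil C_1hL^3\log(SAh/\delta)\rceil$ rounds, until (4) holds with horizon $h$.
2. Put $H=9Lh$, draw $\lceil C_1H\epsilon^{-2}\log(16SA/\delta)\rceil$ fresh rounds, and stop.
3. When $r$ is revealed, run the discounted plug-in method (Lemma D.4) on the fresh rounds, with span bound $H$ and failure probability $\delta/2$.

Both tests are first-order statements about real numbers and are therefore decidable. We do not claim that they are efficient, and Section 5 explains why they cannot be.

### 3.3 Theory for Estimating the Bias Function

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-correct. With probability at least $1-\delta$, its number of rounds is at most*

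$$C L^4\,\frac{t_{\rm mix}^3}{\epsilon^2}\log\frac{2SAt_{\rm mix}}{\epsilon\delta}.$$

A standard two-point argument shows that $\Omega(t_{\rm mix}^3/\epsilon^2)$ rounds are needed even with a known mixing bound. Take two states with rewards $0$ and $1$ and switching probability $a\le1/4$. The bias gap is $1/(2a)$, which is of order $t_{\rm mix}$. Increasing this gap by $3\epsilon$ changes the law of a round by $O(\epsilon^2a^3)$ in Kullback–Leibler divergence.

### 3.4 Theory for Reward-Agnostic Policy Learning

**Theorem 3.2.** *Algorithm 2 is $(\epsilon,\delta)$-correct. With probability at least $1-\delta$, its number of rounds is at most*

$$C\,t_{\rm mix}\Big(\frac{L}{\epsilon^2}+L^3\Big)\log\frac{2SAt_{\rm mix}}{\delta}.$$

Up to logarithms, this matches the lower bound of Jin and Sidford (2021), which holds when both the reward and the mixing bound are known. Both theorems are proved in Appendix B.

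## 4 Analysis Framework

**Notations.** We write $\|\cdot\|$ for the maximum norm. Inequalities and functions of vectors are entrywise. For a deterministic policy, $g_\pi(s)=g(s,\pi(s))$. A *gap function* is a function $g\le0$ with $\max_ag(s,a)=0$ at every state. Examples are $0$ and $q^*-v^*$. For a gap function, $\Phi_{K,g}(0)=0$ for every kernel $K$.

### 4.1 Conditioning of the Empirical Bellman Equation

The true kernel forgets its input. The following counterpart of Bellman sharpness is proved in Appendix A.2.

**Lemma 4.1.** *If $h\ge4t_{\rm mix}$, then $\mathrm{sp}(\Phi_{P,g}(f)-\Phi_{P,g}(f'))\le\frac12\mathrm{sp}(f-f')$ for every reward $g$ and all $f,f'$.*

By Remark 2.3, this lemma cannot be applied to $\hat P$. Our main technical result supplies a substitute.

**Proposition 4.2.** *Let $h\ge4t_{\rm mix}$ and $n\ge C_0hL^3\log(SAh/\delta)$. Fix a gap function $g$ that does not depend on the samples, and write $\hat\Phi=\Phi_{\hat P,g}$. With probability at least $1-\delta$,*

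$$\mathrm{sp}\big(\hat\Phi(f)-f\big)\ge\frac1{2L}\quad\text{simultaneously for all }f\text{ with }\mathrm{sp}(f)\ge1. \tag{5}$$

A direct union bound over $f$ would cost a factor $S$ in $n$. The next subsection shows how we avoid it.

### 4.2 Sketch of Analysis for Proposition 4.2

Put $\zeta=1/(200L)$, $\theta=\zeta^2/h$ and $\Gamma=\theta\mathbb Z\cap[-2,2]$. For $f\in[0,2]^{\mathcal S}$, let $u_i=\hat\Phi^i(f)$. Call a pair $z=(s,a)$ *bad for $f$* if, for some $1\le i\le m$,

$$\big|((\hat P-P)u_i)(z)\big|>2\sqrt{\theta\,\mathrm{Var}_P(u_i)(z)}+6\theta. \tag{6}$$

For $0\le k\le SA$, let $\mathcal N_k$ consist of the vectors

$$\Phi_{P,g+e_m}\circ\dots\circ\Phi_{P,g+e_1}(0),$$

shifted to have minimum zero, where $e_1,\dots,e_m$ take values in $\Gamma$ and vanish outside a common set of $k$ pairs. These sets do not depend on the samples. They satisfy

$$\mathcal N_0=\{0\},\qquad|\mathcal N_k|\le N^k,\quad\text{where }N=SA(5/\theta)^m. \tag{7}$$

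**Few bad pairs give a short description.** Away from the bad pairs, the empirical iteration behaves like the true one, which forgets $f$. Its output is therefore nearly determined by what happens at the bad pairs.

**Lemma 4.3.** *If $f\in[0,2]^{\mathcal S}$ has at most $k$ bad pairs, then $\mathrm{sp}(\hat\Phi^m(f)-f')\le1/(2\ell)$ for some $f'\in\mathcal N_k$.*

**A short description gives fewer bad pairs.** Different pairs are sampled independently, so each additional bad pair is exponentially unlikely. Let $k_j=\lfloor SA/2^{j-1}\rfloor$, so that $k_1=SA$ and $k_\ell=0$.

**Lemma 4.4.** *Under the conditions of Proposition 4.2, the following holds with probability at least $1-\delta$. For every $1\le j<\ell$, every $f\in\mathcal N_{k_j}\cap[0,2]^{\mathcal S}$ has at most $k_{j+1}$ bad pairs.*

Alternating the two lemmas leads from any $f$ to $\mathcal N_0$ in $\ell$ stages. Because $\hat\Phi$ is nonexpansive, the errors of the stages add rather than multiply. Appendix A gives the details.

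## 5 Limits of Polynomial-Time Stopping

Suppose the learner is told that $t_{\rm mix}\le3$, and let $\epsilon,\delta$ be constants. Both tasks can then be solved in polynomial time with $\mathrm{polylog}(SA)$ rounds. For the second task, use Lemma D.4 with $\mathrm{sp}(v^*)=O(t_{\rm mix})$. For the first, reduce the Bellman residual to $\epsilon/12$ by the method of Lee et al. (2025) and apply Bellman sharpness. Theorems 3.1 and 3.2 also need only $\mathrm{polylog}(SA)$ rounds, without being told the bound. The next result shows that these two advantages cannot be combined.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and either of the two tasks. Suppose there is a $(1/2,1/10)$-correct algorithm with the following property. On every MDP with $t_{\rm mix}\le3$ and $SA$ sufficiently large, with probability at least $2/3$, it stops within $\exp((\log SA)^\alpha)$ rounds and $(SA)^{O(1)}$ computation steps. Then*

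$$\mathrm{NP}\subseteq\mathrm{BPTIME}\big(2^{(\log n)^{O(1)}}\big).$$

The proof, in Appendix C, turns a 3SAT formula into an MDP. A state makes a claim about a hashed value of a polynomial. An action supports the claim with a local piece of a proof, and the next claim is read from that piece at a random point.

If the formula is unsatisfiable, the claims become nearly uniform under every policy, and $t_{\rm mix}\le3$. If it is satisfiable, the true claims form a set that is easy to stay in but slow to enter. Changes inside this set that are nearly invisible in the data then alter the answer to both tasks. A correct algorithm must keep sampling, so its stopping time decides satisfiability.

## Conclusions

For bias estimation and reward-agnostic learning, the mixing time can be removed from the stopping rule at a polylogarithmic cost in samples. Under a standard complexity assumption, this cannot be done in polynomial time. For these tasks, the main value of knowing $t_{\rm mix}$ is computational.

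Our stopping rules store the empirical model. The lower bound concerns synchronous sampling, uses instances with $A\ge S$, and does not apply to policy learning with a known reward. It remains open whether it extends to adaptive sampling, and whether the gap is a fixed power of $SA$.

## References

Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Arora, S. and Sudan, M. (2003). Improved low-degree testing and its applications. *Combinatorica*, 23(3).

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2).

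Bertsekas, D. P. (2018). Proximal algorithms and temporal difference methods for solving fixed point problems. *Computational Optimization and Applications*, 70(3).

Impagliazzo, R., Levin, L. A., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Jiao, Y., Woo, J., Li, G., Joshi, G., and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.

Jin, Y., Gummadi, R., Zhou, Z., and Blanchet, J. (2024). Feasible Q-learning for average reward reinforcement learning. *AISTATS*.

Jin, Y. and Sidford, A. (2021). Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT*.

Lee, J., Bravo, M., and Cominetti, R. (2025). Near-optimal sample complexity for MDPs via anchoring. *ICML*.

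Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Tsitsiklis, J. N. (2007). NP-hardness of checking the unichain condition in average cost MDPs. *Operations Research Letters*, 35(3).

Tuynman, A., Degenne, R., and Kaufmann, E. (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*.

Wang, S., Blanchet, J., and Glynn, P. (2024). Optimal sample complexity for average reward Markov decision processes. *ICLR*.

Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, X., Ma, Y., and Singla, A. (2020). Task-agnostic exploration in reinforcement learning. *NeurIPS*.

Zurek, M. and Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.

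Zurek, M. and Chen, Y. (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*.

Zurek, M. and Chen, Y. (2026a). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

Zurek, M. and Chen, Y. (2026b). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A Technical Proofs Regarding Proposition 4.2

We use the pinned maps $\Phi^{B,\omega}_{K,g}$ and the matrices $G_\pi$ defined in Appendix D.1.

### A.1 Proof of Proposition 4.2

Work on the event of Lemma 4.4, and let $f_0\in[0,1]^{\mathcal S}$. We construct $f_j\in\mathcal N_{k_j}$ for $j=1,\dots,\ell$ such that

$$\mathrm{sp}(\hat\Phi^m(f_{j-1})-f_j)\le\frac1{2\ell}.$$

The vector $f_0$ has at most $k_1=SA$ bad pairs, so Lemma 4.3 gives $f_1$. The map $\hat\Phi$ fixes $0$ and is nonexpansive in span, so each constructed vector has $\mathrm{sp}(f_j)\le1+j/(2\ell)\le2$. Lemma 4.4 therefore applies to $f_j$, and Lemma 4.3 gives $f_{j+1}$.

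Since $f_\ell=0$, nonexpansiveness yields $\mathrm{sp}(\hat\Phi^L(f_0))\le1/2$. By shifting, the same holds for every vector of span at most one.

Now let $W=\mathrm{sp}(f)\ge1$. Then

$$\mathrm{sp}(\hat\Phi^L(f))\le\mathrm{sp}(\hat\Phi^L(f/W))+\mathrm{sp}(f-f/W)\le W-\tfrac12.$$

Hence $\frac12\le\mathrm{sp}(\hat\Phi^L(f)-f)\le L\,\mathrm{sp}(\hat\Phi(f)-f)$. □

### A.2 Proof of Lemma 4.1

Move along the segment from $f$ to $f'$. The value of each deterministic policy in (2) is affine along it. The points at which a given policy is optimal therefore form a closed interval, and finitely many such intervals cover the segment. On the interval of $\pi$, the map $\Phi_{P,g}$ has linear part $(1-\gamma)\sum_t\gamma^tP_\pi^t$.

By Definition 2.2, $\mathrm{sp}(P_\pi^tx)\le2^{-\lfloor t/t_{\rm mix}\rfloor}\mathrm{sp}(x)$. Each linear part thus multiplies the span by at most $2t_{\rm mix}/h\le1/2$. Summing over a partition of the segment proves the claim. □

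### A.3 Proof of Lemma 4.3

Let $B$ be the set of bad pairs, and let $\omega_i$ be the restriction of $\hat Pu_i$ to $B$. Define

$$w_0=f,\qquad w_i=\Phi^{B,\omega_i}_{P,g}(w_{i-1}).$$

All of $u_i,\omega_i,w_i$ take values in $[0,2]$, by Lemma D.1(c).

**Step 1: replacing $\hat P$ by $P$ outside $B$.** Fix $i$. Let $e=(\hat P-P)u_i$ outside $B$, and $e=0$ on $B$. Then

$$u_i=\Phi^{B,\omega_i}_{P,g+e}(u_{i-1}).$$

We compare this with $\bar u=\Phi^{B,\omega_i}_{P,g}(u_{i-1})$. Let $\pi$ be optimal for either problem, and put $E=\|G_\pi|e_\pi|\|$. Both optimal values are nonnegative, so (12) gives $\gamma\|G_\pi|g_\pi|\|\le2+E$.

Outside $B$, equation (2) gives $\gamma(g+e+Pu_i)\le u_i$. Therefore

$$Pu_i\le u_i+|e|+\big(2/h+\gamma|g|\big)\quad\text{outside }B.$$

Let $K$ be $P_\pi$ with the rows that use a pair in $B$ replaced by self-loops. Put $b=c=0$ on those rows. On the other rows, put $b=|e_\pi|$ and $c=2/h+\gamma|g_\pi|$. Then $(I-\gamma K)^{-1}$ and $G_\pi$ agree on $b$ and $c$, and $\|G_\pi c\|\le4+E$.

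No pair outside $B$ satisfies (6), so Lemma D.2 applies with $W=2$. It gives $E\le3\zeta(6+E)$, and hence $E\le20\zeta$. By Lemma D.1(b), $\|u_i-\bar u\|\le20\zeta$. Lemma D.1(a) and induction now give

$$\|u_m-w_m\|\le20m\zeta.$$

**Step 2: removing the pins.** Put $e_i=\omega_i-Pw_i$ on $B$, and $e_i=0$ elsewhere. Then $\|e_i\|\le2$, and $w_i=\Phi_{P,g+e_i}(w_{i-1})$ exactly.

By Lemma 4.1, replacing $w_0=f$ by $0$ in this last recursion changes its output by at most $2^{1-m}$ in span. Rounding each $e_i$ to $\Gamma$ changes the output by at most $mh\theta=m\zeta^2$ in norm, by Lemma D.1(a,b). After a shift, the result is some $f'\in\mathcal N_k$, and

$$\mathrm{sp}(u_m-f')\le40m\zeta+2m\zeta^2+2^{1-m}\le\frac{41}{200\ell}+\frac1{4\ell}\le\frac1{2\ell}.\qquad\square$$

### A.4 Proof of Lemma 4.4

The argument extends the absorbing-state method of Agarwal et al. (2020) from one state to a set of pairs.

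Fix $j$ and put $k=k_{j+1}+1$, so that $k_j\le2k$. Suppose some $f\in\mathcal N_{k_j}\cap[0,2]^{\mathcal S}$ has a set $B$ of $k$ bad pairs. With $\omega_i=(\hat Pu_i)|_B$, we have $u_i=\Phi^{B,\omega_i}_{\hat P,g}(u_{i-1})$. Round $\omega_i$ to $\tilde\omega_i$ with values in $\Gamma\cap[0,2]$, and define

$$\tilde u_0=f,\qquad\tilde u_i=\Phi^{B,\tilde\omega_i}_{\hat P,g}(\tilde u_{i-1}).$$

By Lemma D.1(a), $\|\tilde u_i-u_i\|\le\theta$. Passing from $u_i$ to $\tilde u_i$ changes the left side of (6) by at most $2\theta$, and the standard deviation by at most $\theta$. Hence each $z\in B$ has an index $i$ with

$$\big|((\hat P-P)\tilde u_i)(z)\big|>\sqrt{2\theta\,\mathrm{Var}_P(\tilde u_i)(z)}+2\theta. \tag{8}$$

Now fix $f$, $B$ and $(\tilde\omega_i)$ deterministically. By (7), there are at most $N^{2k}\cdot N^k$ choices. The vectors $\tilde u_i\in[0,2]^{\mathcal S}$ depend only on the samples outside $B$. Condition on those samples. By Bernstein's inequality, each $z\in B$ satisfies (8) for some $i$ with probability at most $2me^{-n\theta}$. These events are independent over $z\in B$.

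The failure probability at level $j$ is thus at most $(2mN^3e^{-n\theta})^k$. This is at most $\delta/\ell$ once $n\theta\ge\log(2LN^3/\delta)$. We have $1/\theta=40000L^2h$ and $\log N=O(m\log(SAh))$, so the assumed bound on $n$ suffices. A union bound over $j$ completes the proof. □

## B Proofs of Theorems 3.1 and 3.2

By (1) and Lemma D.3, the pair $(q^*,J^*)$ satisfies (3) except with probability $\delta/(2n)$. Write $\zeta_n=\sqrt{\theta_nh}$.

### B.1 Bound on the span

**Lemma B.1.** *Suppose that (4) holds and $\zeta_n\le1/(24L)$. Let $(q,J)$ satisfy (3) with $J\in[0,1]$, and put $v=\max_aq$ and $e=J+q-r-\hat Pv$. Then*

$$\mathrm{sp}(v)\le9Lh,\qquad\|e\|\le\max_\pi\big\|(I-\gamma\hat P_\pi)^{-1}|e_\pi|\big\|\le30Lh\zeta_n,$$

*where $\pi$ ranges over deterministic policies.*

*Proof.* Let $W=\mathrm{sp}(v)$. We have $\hat Pv=q+J-r-e\le v+1+|e|$. Lemma D.2 with $c=\mathbf 1$ gives, for every $\pi$,

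$$\big\|(I-\gamma\hat P_\pi)^{-1}|e_\pi|\big\|\le3\zeta_n(W+h). \tag{9}$$

Also, $v$ is a fixed point of $\Phi_{\hat P,r-J+e}$, and $|r-J|\le1$. By (4) and Lemma D.1(b),

$$\frac W{2L}\le\mathrm{sp}(\Phi_{\hat P,0}(v)-v)\le2h+6\zeta_n(W+h)\le2h+\frac{W+h}{4L}.$$

Thus $W\le9Lh$, and (9) is at most $30Lh\zeta_n$. The bound on $\|e\|$ holds because every pair is used by some policy. □

### B.2 Proof of Theorem 3.1

With probability at least $1-\delta/2$, the pair $(q^*,J^*)$ satisfies (3) for all $n=2,4,\dots$. On this event any returned vector is $\epsilon$-accurate. This proves correctness.

For the stopping time, take $h=4t_{\rm mix}$. Let $n$ be the first power of two above $CL^4t_{\rm mix}^3\epsilon^{-2}\log(2SAt_{\rm mix}/(\epsilon\delta))$. For large $C$,

$$722L^2h\zeta_n\le\epsilon,$$

which implies $\zeta_n\le1/(24L)$. Put $\varrho=241L^2h\zeta_n$ and $g=q^*-v^*$. Apply Proposition 4.2 to the deterministic gap functions $0$ and $g/\varrho$, with failure probability $\delta/4$ each. By homogeneity, the first application gives (4). The second gives

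$$\mathrm{sp}(d)\ge\varrho\ \Longrightarrow\ \mathrm{sp}(\Phi_{\hat P,g}(d)-d)\ge\frac{\varrho}{2L}>120Lh\zeta_n. \tag{10}$$

Take any $q\in\mathcal C_n$, with $J,v,e$ as in Lemma B.1. Let $e^*$ be the corresponding residual of $(q^*,J^*)$, and put $d=v-v^*$. Subtracting the definitions of $e$ and $e^*$ gives

$$q-q^*=(e-e^*)-(J-J^*)+\hat Pd.$$

Adding $g$ and maximizing over actions yields

$$(J-J^*)+d=\max_a\big[g+e-e^*+\hat Pd\big].$$

Hence $\Phi_{\hat P,g+e-e^*}(d)-d$ is constant. Lemmas B.1 and D.1(b) then give $\mathrm{sp}(\Phi_{\hat P,g}(d)-d)\le120Lh\zeta_n$. By (10), $\mathrm{sp}(d)<\varrho$. Consequently

$$\mathrm{sp}(q-q^*)\le\varrho+2\|e\|+2\|e^*\|\le361L^2h\zeta_n\le\epsilon/2.$$

The set $\mathcal C_n$ contains $q^*$ and has diameter at most $\epsilon$, so the algorithm has stopped by round $n$. □

### B.3 Proof of Theorem 3.2

Fix the reward. For large $C_1$, every stage has $\sqrt{\theta_{n_h}h}\le1/(24L)$. The pair $(q^*,J^*)$ satisfies (3) at every stage, except with probability $\sum_h\delta/(2n_h)\le\delta/4$. On this event, Lemma B.1 gives $\mathrm{sp}(v^*)\le9Lh=H$ whenever the test passes. The final rounds are fresh, so Lemma D.4 applies conditionally on $H$. This proves correctness.

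Consider the stage with $4t_{\rm mix}\le h<8t_{\rm mix}$. By Proposition 4.2 with $g=0$, and by homogeneity, its test passes with probability at least $1-\delta$. Substituting this $h$ into the two sample sizes gives the stated bound. □

## C Technical Proofs Regarding Theorem 5.1

Appendix C.1 uses standard tools from probabilistically checkable proofs: curves through the queried points (Arora et al., 1998), a test for vanishing on a cube (Ben-Sasson and Sudan, 2008), and low-degree testing (Arora and Sudan, 2003).

Fix an integer $\beta$ with $\alpha(\beta+4)<\beta$. Take a 3CNF formula whose variables are indexed by $\{0,1\}^k$, with $k$ sufficiently large. Let $p\in[2^{k^\beta},2^{k^\beta+1}]$ be prime, and put $\mathbb F=\mathbb F_p$. With $c_0$ from Lemma D.5, set

$$M=3k+3,\quad t=M+3,\quad D=3M(t+1),$$
$$\eta=p^{-1/(4c_0)},\quad R=\Big\lfloor\frac1{400\eta}\Big\rfloor,\quad\rho=\frac{32}R.$$

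All degrees below are total degrees. We repeatedly use the fact that a nonzero polynomial of degree $d$ vanishes on at most a $d/p$ fraction of points.

### C.1 An algebraic encoding

A point $y=(y_1,y_2,y_3,\xi_1,\xi_2,\xi_3)\in\{0,1\}^M$ names the clause "variable $y_j$ equals $\xi_j$ for some $j$". Let $\chi$ be the multilinear extension of the indicator of the formula's clauses. For a polynomial $Q$ on $\mathbb F^{1+M}$ and $y\in\mathbb F^M$, consider the equation

$$\chi(y)\prod_{j=1}^3\big(Q(0,y_j,\mathbf 0)-\xi_j\big)=\sum_{i=1}^My^{(i)}(y^{(i)}-1)\,Q(i,y), \tag{11}$$

where $y^{(i)}$ is the $i$-th coordinate of $y$.

*If the formula is satisfiable, some $Q$ of degree at most $3M$ satisfies (11) for all $y$.* Let $Q(0,\cdot)$ be the multilinear extension of a satisfying assignment, as a function of the first $k$ coordinates. The left side has degree at most $2M$ and vanishes on $\{0,1\}^M$. Divide it successively by the polynomials $y^{(i)}(y^{(i)}-1)$. The remainder is multilinear and vanishes on the cube, so it is zero. Use the quotients as $Q(i,\cdot)$, and interpolate in the first coordinate.

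*If the formula is unsatisfiable, every $Q$ of degree at most $D$ satisfies (11) for at most an $(M+3D)/p$ fraction of $y$.* Otherwise (11) would be an identity. Its right side vanishes on the cube, so the Boolean values of $Q(0,\cdot,\mathbf 0)$ would satisfy every clause.

Equation (11) reads $Q$ at $t$ points determined by $y$. Let $\Lambda_y$ be the curve of degree less than $t$ that visits them at parameters $1,\dots,t$. Put $Z(u_1)=\prod_{i=1}^t(u_1-i)$. A *surface* is a triple $\sigma=(y,x_0,x_1)$ with $x_0,x_1\in\mathbb F^{1+M}$. It defines the map

$$\sigma(u_1,u_2)=\Lambda_y(u_1)+Z(u_1)(x_0+u_2x_1).$$

Let $U=(\mathbb F\setminus\{1,\dots,t\})\times\mathbb F$. For a uniform surface and a fixed $u\in U$, the point $\sigma(u)$ is uniform. The images of two points of $U$ with different second coordinates are independent.

A *label* is a bivariate polynomial $\lambda$ of degree at most $D$. It is *valid for $\sigma$* if (11) holds at $y$ when $\lambda(1,0),\dots,\lambda(t,0)$ replace the $t$ values of $Q$. In the satisfiable case, $Q\circ\sigma$ is a valid label for every $\sigma$.

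**Lemma C.1.** *Suppose the formula is unsatisfiable. Assign valid labels $\lambda_\sigma$ to any subset of the surfaces, and let $f:\mathbb F^{1+M}\to\mathbb F$. For uniform $\sigma$ and $u\in U$,*

$$\mathbb P\big[\lambda_\sigma\text{ is assigned and }\lambda_\sigma(u)=f(\sigma(u))\big]\le3\eta.$$

*Proof.* Suppose not. Call $x$ good if the event has conditional probability at least $\eta$ given $\sigma(u)=x$. The event occurs at a good point with probability at least $2\eta$. Let $f'=f$ at good points, and $f'(x)=(x^{(1)})^{D+1}$ elsewhere.

Given $y$ and $u_1$, the map $u_2\mapsto\sigma(u_1,u_2)$ is a uniform line, unless $x_1=0$. This exception has probability less than $\eta$. Since $\lambda_\sigma(u_1,\cdot)$ has degree at most $D$, the function $f'$ meets the hypothesis of Lemma D.5. Some $Q'$ of degree at most $D$ thus agrees with $f'$ on an $\eta^{c_0}$ fraction of points. The points of agreement that are not good have density at most $(D+1)/p$. Hence

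$$\mathbb P\big[\lambda_\sigma\text{ is assigned and }\lambda_\sigma(u)=Q'(\sigma(u))\big]\ge\eta\Big(\eta^{c_0}-\frac{D+1}p\Big)\ge p^{-1/2}-\frac{D+1}p.$$

If $Q'$ fails (11) at $y$, then $Q'\circ\sigma$ differs from every valid label. The two polynomials then agree on at most a $2D(t+1)/p$ fraction of $U$. The same probability is therefore at most $(M+3D+2D(t+1))/p=O(k^3/p)$, a contradiction. □

### C.2 The MDP

A *hash function* is a map $\psi(x)=((c_1x+c_2)\bmod p)\bmod R$, indexed by $(c_1,c_2)\in\mathbb F^2$. Two distinct inputs collide under a uniform $\psi$ with probability at most $1/R+1/p$.

The MDP $\mathcal M_0$ has states $(\sigma,u,\psi,w,b)$, where $u\in U$, $w\in\{0,\dots,R-1\}$ and $b\in\{0,1\}$. Its actions are $300S$ identical copies of each label. A label $\lambda$ *fits* a state if it is valid for $\sigma$ and $\psi(\lambda(u))=w$. Playing $\lambda$ produces the next state as follows.

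1. Draw $\bar u\in U$ uniformly and put $x=\sigma(\bar u)$. Draw $(\sigma',u')$ uniformly subject to $\sigma'(u')=x$. Draw $\psi'$ uniformly.
2. Independently, set $b'=1$ with probability $\rho$, and $b'=0$ otherwise.
3. If $b'=0$ and $\lambda$ fits, set $w'=\psi'(\lambda(\bar u))$. Otherwise draw $w'$ uniformly.

Counting states and labels gives $\log SA=O(D^2\log p)=O(k^{\beta+4})$.

The pair $(\sigma,u)$ evolves independently of the actions. In the second transition, $x$ is uniform unless $\bar u$ and the current $u$ share their second coordinate, which has probability $1/p$. After two steps, from any start, the law of $(\sigma,u)$ therefore has full support and is within $1/p$ of uniform.

### C.3 Unsatisfiable formulas

**Lemma C.2.** *If the formula is unsatisfiable, then $\mathcal M_0$ has $t_{\rm mix}\le3$.*

*Proof.* Fix a policy and a start, and consider the third transition. At a cost of $1/p+\rho$ in total variation, we may assume that the current surface is uniform and that $b'=0$. We keep the conditional law, given the surface, of the label and of whether it fits. Then $x$ is uniform, and so is $(\sigma',u',\psi')$.

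For $a\in\mathbb F$, let $\mu_x(a)$ be the conditional probability, given $x$, that the label fits and $\lambda(\bar u)=a$. Let $f(x)$ maximize $\mu_x$. Averaging Lemma C.1 over the random labels gives

$$\mathbb E_x\max_a\mu_x(a)\le3\eta.$$

We finish with the leftover hashing argument (Impagliazzo et al., 1989). The collision bound gives

$$\mathbb E_{\psi'}\sum_w\Big(\mu_x(\psi'^{-1}(w))-\frac{\mu_x(\mathbb F)}R\Big)^2\le\sum_a\mu_x(a)^2+\frac1p\le\max_a\mu_x(a)+\frac1p.$$

Given $x$, the triple $(\sigma',u',\psi')$ is independent of the current state, the label and $\bar u$. Labels that do not fit produce a uniform $w'$. By Cauchy–Schwarz, the total variation distance of $(\sigma',u',\psi',w')$ from uniform is therefore at most

$$\tfrac12\sqrt{R(3\eta+1/p)}\le\tfrac1{20}.$$

Every three-step law is thus within $1/20+1/p+\rho\le1/8$ of one fixed distribution. So is every stationary distribution, being a mixture of such laws. The triangle inequality proves the claim. □

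### C.4 Satisfiable formulas

**Lemma C.3.** *Suppose the formula is satisfiable, and use the reward $r=1-b$ for the first task. For either task, a $(1/2,1/10)$-correct algorithm stops on $\mathcal M_0$ within $n_0=\lfloor1/\rho\rfloor$ rounds with probability at most $0.26$.*

*Proof.* Let $Q$ have degree at most $3M$ and satisfy (11) identically. Call a state *true* if $w=\psi(Q(\sigma(u)))$, and *false* otherwise.

At a true state, the label $Q\circ\sigma$ fits, and it leads to a true state whenever $b'=0$. At a false state, any label that fits differs from $Q\circ\sigma$. Hence, under every action, a false state leads to a true state with probability at most

$$\frac{2D}p+\frac1R+\frac1p\le\frac2R.$$

**The alternatives.** At each true state, choose one of the $300S$ copies of $Q\circ\sigma$ uniformly and independently, and call it *special*. Let $\mathcal M_\iota$ be the MDP in which the special actions $\iota$ always have $b'=0$, with everything else unchanged. The special actions keep the process among true states with $b=0$ forever.

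Both $\mathcal M_0$ and every $\mathcal M_\iota$ have finite mixing time. Indeed, any fixed state with $c_1=c_2=0$, $w=0$ and $b=0$ is reached in two steps with probability bounded below, uniformly over starts and policies. Correctness therefore applies to all of them.

**The alternatives are hard to detect.** Over $n_0$ rounds, the likelihood ratio of one special action relative to $\mathcal M_0$ is

$$(1-\rho)^{-n_0}\,\mathbb 1\{\text{none of its samples has }b'=1\}\le4.$$

It has mean one and variance at most $3$. Averaging over the copies and multiplying over the true states, the mixture of the $\mathcal M_\iota$ has $\chi^2$-divergence from $\mathcal M_0$ at most

$$\Big(1+\frac3{300S}\Big)^S-1\le e^{0.01}-1.$$

The total variation distance is thus at most $0.06$.

**Bias estimation.** In $\mathcal M_0$, the bias is $q_0^*(s,a)=-b(s)$. In $\mathcal M_\iota$ we have $J^*=1$, and (1) shows that $d=v_\iota^*+b$ satisfies $d=\max_a[Pd-Pb]$. Let $d_F$ be the maximum of $d$ over false states. At a false state attaining it,

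$$d_F\le d_F+\frac2R(\max d-d_F)-\rho.$$

Therefore $\mathrm{sp}(q_\iota^*-q_0^*)\ge\mathrm{sp}(d)\ge\rho R/2=16$.

An output that is correct for $\mathcal M_0$ is thus wrong for every $\mathcal M_\iota$. On $\mathcal M_0$, the algorithm stops by round $n_0$ with a correct output with probability at most $0.1+0.06$. It stops with a wrong output with probability at most $0.1$. The total is at most $0.26$.

**Reward-agnostic learning.** Let the reward be the indicator of the true states, so that $J^*=1$ in $\mathcal M_\iota$. Suppose a policy gives each special action probability at most $1/2$. From every true state it then moves to a false state with probability at least $\frac\rho2(1-\frac1R)\ge\frac8R$. The reverse probability is at most $2/R$. Its average reward is at most $1/5$, so it fails the task.

We bound the chance of avoiding this failure. Fix a true state and the special actions at all other states. Compare with the MDP that has no special action at this state. The likelihood ratio is at most $4$, and at most one copy can receive probability above $1/2$. On average over the special copy, the algorithm therefore stops by round $n_0$ and gives that copy probability above $1/2$ with probability at most $4/(300S)$.

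A union bound over states shows that, under the mixture, it stops by round $n_0$ with probability at most $0.1+4/300$. On $\mathcal M_0$, the probability is at most $0.1+4/300+0.06<0.26$. □

### C.5 Proof of Theorem 5.1

Given a formula, construct $\mathcal M_0$ in time $\exp(k^{O(1)})$. Simulate the assumed algorithm for at most $n_0$ rounds, and for at most its polynomial time bound. Report "unsatisfiable" if it stops. The simulation does not need a satisfying assignment: the reward of the first task is explicit, and the stopping time of the second does not depend on the reward. The transition probabilities are rational and can be sampled with negligible error.

We have $\log n_0=\Omega(k^\beta)$, whereas $(\log SA)^\alpha=O(k^{\alpha(\beta+4)})=o(k^\beta)$. If the formula is unsatisfiable, Lemma C.2 and the hypothesis show that the algorithm stops with probability at least $2/3$. If it is satisfiable, Lemma C.3 bounds this probability by $0.26$. Since $k$ is logarithmic in the number of variables, this decides 3SAT with bounded error in quasi-polynomial time. □

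## D Supporting Lemmas

### D.1 Pinned maps

For a set $B$ of pairs and $\omega\in\mathbb R^B$, define $\Phi^{B,\omega}_{K,g}(f)$ by (2), with $(Ku)(z)$ replaced by $\omega(z)$ for $z\in B$. Taking $B=\emptyset$ gives $\Phi_{K,g}$. For a deterministic policy $\pi$, let $K_\pi^\circ$ be $K_\pi$ with the rows that use a pair in $B$ set to zero. Put $G_\pi=(I-\gamma K_\pi^\circ)^{-1}\ge0$. Discounted dynamic programming gives

$$\Phi^{B,\omega}_{K,g}(f)=\max_\pi G_\pi\big[(1-\gamma)f+\gamma(g+\omega\mathbf 1_B)_\pi\big],\qquad G_\pi\big[(1-\gamma)\mathbf 1+\gamma(\mathbf 1_B)_\pi\big]=\mathbf 1, \tag{12}$$

and a single policy attains the maximum at all states.

**Lemma D.1.**

*(a) $\|\Phi^{B,\omega}_{K,g}(f)-\Phi^{B,\omega'}_{K,g}(f')\|\le\max\{\|f-f'\|,\|\omega-\omega'\|\}$.*

*(b) $\|\Phi^{B,\omega}_{K,g+e}(f)-\Phi^{B,\omega}_{K,g}(f)\|\le\max_\pi\|G_\pi|e_\pi|\|$, where $\pi$ ranges over one optimal policy for each of the two problems.*

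*(c) If $g$ is a gap function and $f,\omega$ take values in $[0,2]$, then so does $\Phi^{B,\omega}_{K,g}(f)$.*

*(d) $\Phi_{K,g}$ is nonexpansive in span. Adding a constant to $f$ or $g$ changes its value by a constant, and $\Phi_{K,ag}(af)=a\Phi_{K,g}(f)$ for $a>0$.*

*Proof.* By (12), each policy's value is a weighted average of entries of $f$ and $\omega$, plus $\gamma G_\pi g_\pi$. This gives (a) and (d). For (b), evaluate each problem's optimal policy in the other problem. For (c), use $g\le0$ for the upper bound, and a policy with $g_\pi=0$ for the lower bound. □

### D.2 Total variance

The next lemma is a one-sided form of the variance argument of Azar et al. (2013).

**Lemma D.2.** *Let $K$ be a stochastic matrix, $G=(I-\gamma K)^{-1}$, $\mathrm{sp}(u)\le W$ and $\sqrt{\theta h}\le1/10$. Suppose $b,c\ge0$ satisfy*

$$Ku\le u+b+c,\qquad b\le2\sqrt{\theta\,\mathrm{Var}_K(u)}+3\theta W.$$

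*Then $\|Gb\|\le3\sqrt{\theta h}\,(W+\|Gc\|)$.*

*Proof.* Let $w=\max u-u$, so that $0\le w\le W$ and $Kw\ge w-b-c$. Then $(Kw)^2\ge w^2-2W(b+c)$, and

$$\mathrm{Var}_K(u)\le(K-I)w^2+2W(b+c).$$

Since $G(K-I)=(1-\gamma)GK-I$, it follows that

$$G\,\mathrm{Var}_K(u)\le W^2+2W(\|Gb\|+\|Gc\|)\le(W+\|Gb\|+\|Gc\|)^2.$$

The rows of $G$ sum to $h$. By Cauchy–Schwarz,

$$\|Gb\|\le2\sqrt{\theta h}\,(W+\|Gb\|+\|Gc\|)+3\theta hW.$$

Rearranging proves the claim. □

### D.3 Quoted results

**Lemma D.3** (Maurer and Pontil, 2009, Theorem 4). *Take $n\ge2$ independent copies of a variable with values in an interval of length $W$. Let $\hat V$ be the variance of their empirical distribution, and put $\theta=\log(4/\delta)/(n-1)$. With probability at least $1-\delta$, the empirical mean is within $\sqrt{2\theta\hat V}+\frac73\theta W$ of the true mean.*

**Lemma D.4** (Zurek and Chen, 2026a). *Let the MDP be weakly communicating, which holds when $t_{\rm mix}<\infty$, and let $\mathrm{sp}(v^*)\le H$. Choose $\bar\gamma\in(0,1)$ with $(1-\bar\gamma)^{-1}=\sqrt{nH/\log(8SA/\delta)}$. With probability at least $1-\delta$, every optimal policy $\hat\pi$ of the $\bar\gamma$-discounted empirical MDP from $n$ rounds satisfies*

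$$J^*-J^{\hat\pi}\le802\sqrt{H\log(8SA/\delta)/n}.$$

**Lemma D.5** (Arora and Sudan, 2003, in a weakened form). *There is an absolute constant $c_0\ge1$ with the following property. Let $0<\eta\le1/2$, $p\ge(dD/\eta)^{c_0}$ and $f:\mathbb F_p^d\to\mathbb F_p$. Suppose that, on average over a uniform line, $f$ agrees with its best univariate approximation of degree at most $D$ on at least an $\eta$ fraction of the line. Then $f$ agrees with some polynomial of total degree at most $D$ on at least an $\eta^{c_0}$ fraction of $\mathbb F_p^d$.*
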